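# $\ell_1$-regularized Neural Networks are Hard to Learn under an Approximate Parallelogram Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Lee and Jordan showed that $\ell_1$-regularized networks of constant depth and norm, with an entire activation function, are improperly learnable in polynomial time on the Euclidean ball. We study how far the Euclidean assumption can be relaxed. For every $\eta>0$, we construct a norm that obeys the parallelogram law up to a factor $1+\eta$, and under which no statistical query algorithm or kernel method learns even one neuron at polynomial cost. This holds for every non-polynomial entire activation, although $\epsilon^{-2-O(\eta)}$ samples suffice for accuracy $\epsilon$. Unconditional and unitarily invariant norms behave differently: for them, polynomial cost is attainable exactly when the norm is equivalent to a uniformly convex one. In particular, we give a polynomial-time kernel method for $\ell_p$ and Schatten-$p$ inputs, $1<p<\infty$, that uses $O(\epsilon^{-\max\{p,\,p/(p-1)\}})$ samples in any dimension. This exponent is optimal for kernel methods.

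## 1 Introduction

A basic choice in machine learning is the norm in which the data are measured. For linear prediction, its consequences are well understood. The learning rate is governed by the convexity of the unit ball, and mirror descent attains it in great generality [18]. Euclidean structure is not essential there.

The situation for neural networks is less clear. Zhang, Lee and Jordan [19] consider networks with $k$ hidden layers, in which the weights entering a neuron have norm at most $L$. Extending a method of Shalev-Shwartz et al. [15], they embed these networks in a kernel space, within a ball of radius $F(k,L)$. The networks can then be learned to accuracy $\epsilon$ in polynomial time from $O(F(k,L)^2/\epsilon^2)$ samples. Goel et al. [6] apply related kernels to other activations. These results measure the inputs and the first-layer weights in the Euclidean norm, because the kernel is a function of the inner product.

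The known guarantees for other norms are weaker. For sigmoid networks with $\ell_\infty$-bounded inputs in dimension $d$, the bound in [19] is $d^{\mathrm{polylog}(1/\epsilon)}$. Zhang et al. [20] handle $\ell_p$-bounded inputs for $2\le p<\infty$, but in the agnostic setting their running time is exponential in $1/\epsilon$. Salzo et al. [14] extend the kernel trick to $\ell_p$ feature spaces by means of tensor kernels. Their construction requires $p$ to be an even integer.

Existing lower bounds do not tell us what the geometry contributes. The hardness result of [19] lets $L$ grow, and that of [6] uses a non-smooth activation. Feldman et al. [5] and Li et al. [9] study statistical queries for convex problems in general norms, but those problems become easy once factors polynomial in $d$ are allowed.

### 1.1 Our contribution

By the Jordan–von Neumann theorem, a norm is Euclidean exactly when it satisfies the parallelogram law. Our main result, Theorem 3, shows that an arbitrarily small relative error in this law can destroy polynomial learnability by statistical queries and by kernels. The depth, the weight bound and the activation stay fixed, and the learner may know both the norm and the input distribution. The sample complexity remains almost the Euclidean one, so the obstacle is computational.

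We then show that no such example is invariant under sign changes of the coordinates. For norms with this symmetry, and for unitarily invariant matrix norms, we determine when polynomial learning is possible. The bound $(F/\epsilon)^2$ becomes $(F/\epsilon)^r$, where $r$ is determined by the type and cotype of the norm, and we prove a matching lower bound on the exponent. For $\ell_\infty$ inputs, the lower bound shows that the power of $d$ in [19] must grow as $\epsilon\to0$.

Several ingredients are classical. The algorithm rests on Pisier's interpolation theorem for lattices [12], of which we prove the explicit form that we need. The main example uses twisted sums, which go back to Enflo, Lindenstrauss and Pisier [4] and to Kalton and Peck [7], together with Maurey's sampling argument. Its labels are periodic functions, as in [16, 17]. The new step is to realize a low-frequency periodic function as a *linear* function in a space that nearly obeys the parallelogram law.

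Section 2 defines the problem. Section 3 presents the algorithm, and Section 4 the lower bounds. Proofs are in the appendix.

## 2 Problem Setup

Let $X$ be a real normed space with dual norm $\|\cdot\|_*$. A network $\mathcal N$ has $k\ge1$ hidden layers of arbitrary widths. A first-layer neuron computes $\sigma(\langle w,x\rangle)$ with $w\in X^*$. Each later neuron applies $\sigma$ to a linear combination of the previous layer, and the output is a linear combination of the last layer.

**Assumption 1.** *Inputs satisfy $\|x\|\le1$. First-layer weights satisfy $\|w\|_*\le L$. The coefficients of every later linear combination have $\ell_1$-norm at most $L$.*

We write $\mathcal N_{k,L,\sigma}$ for this class. Unless stated otherwise, $\sigma(u)=\sum_j\beta_ju^j$ is entire, as are the erf and smoothed hinge activations of [19]. Following that paper, put
$$H(\lambda)=L\Big(\sum_{j\ge0}2^{j+1}\beta_j^2\lambda^{2j}\Big)^{1/2},\qquad F=F(k,L)=H^{(k)}(L),$$
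where $H^{(k)}$ is the $k$-fold composition.

The loss $\ell$ is convex and 1-Lipschitz in its first argument. A predictor $f$ has *accuracy* $\epsilon$ if
$$\mathbb E[\ell(f(x),y)]\le\inf_{\mathcal N\in\mathcal N_{k,L,\sigma}}\mathbb E[\ell(\mathcal N(x),y)]+\epsilon .$$
An input distribution has *dimension* $d$ if it is supported on a $d$-dimensional subspace. Our lower bounds concern two kinds of learners. Both may depend arbitrarily on $X$ and on the input distribution.

**Definition 1 (cost).** *A statistical query learner [8] asks for the expectations of $Q$ adaptively chosen functions of $(x,y)$ with values in $[-1,1]$. It receives each to within $\tau$, and must reach accuracy $\epsilon$ with probability $2/3$. Its cost is $Q/\tau^2$.*

*A kernel method consists of a kernel with $K(x,x)\le1$ and a radius $B$, such that every network is within mean absolute error $\epsilon$ of a function of kernel norm at most $B$. Its cost is $B^2/\epsilon^2$.*

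The second cost is the sample size required by the analysis in [19].

A norm on $\mathbb R^d$ is *unconditional* if it is invariant under sign changes of the coordinates. We write $p'=p/(p-1)$.

**Definition 2 (regular norm).** *Let $2<r<\infty$ and $p=r'$. An unconditional norm is $r$-regular if both it and its dual satisfy*
$$\big\|(|u|^p+|v|^p)^{1/p}\big\|^p\le\|u\|^p+\|v\|^p,$$
*with operations taken coordinatewise. A matrix norm is $r$-regular if it is a permutation-invariant $r$-regular norm of the singular values.*

## 3 Algorithm and Theoretical Result

Let the norm be $r$-regular and set $\theta=2/r$. We connect each input to the Euclidean ball by an analytic path. For $x\ne0$, choose a subgradient $x^*$ of the norm at $x$ and put $\pi_i=x_ix_i^*/\|x\|$. This is a probability vector with the same support as $x$ (see Appendix A). For $z\in\mathbb C$, define
$$x_i(z)=\operatorname{sign}(x_i)\,|x_i|^{\frac{1-z}{1-\theta}}\;\pi_i^{\frac{z-\theta}{2(1-\theta)}},\tag{1}$$
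with $x_i(z)=0$ when $x_i=0$. For a matrix, apply (1) to the singular values and keep the singular vectors. Then $x(\theta)=x$, and $x(1+\mathrm it)$ has Euclidean norm at most one for real $t$.

We apply the recursion of [19] at the end of this path:
$$K_t^{(0)}(x,x')=\sum_ix_i(1+\mathrm it)\,\overline{x_i'(1+\mathrm it)},\qquad K_t^{(l)}=\frac1{2-K_t^{(l-1)}},\qquad K_t=\operatorname{Re}K_t^{(k)} .$$
For matrices the sum runs over all entries. The parameter $t$ is drawn from the probability density
$$\frac{\sin\pi\theta}{2\theta(\cosh\pi t+\cos\pi\theta)} .\tag{2}$$

### 3.1 Algorithm

> **Algorithm 1: Interpolated kernel method**
>
> **Input:** examples $(x_1,y_1),\dots,(x_n,y_n)$; depth $k$; exponent $r$; radius $B$.
>
> 1. Draw $t_1,\dots,t_n$ independently from (2), and set $K=\frac1n\sum_lK_{t_l}$.
> 2. Minimize the empirical loss over $f=\sum_i\alpha_iK(x_i,\cdot)$, subject to $\sum_{i,j}\alpha_i\alpha_jK(x_i,x_j)\le B^2$.
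>
> **Output:** the minimizer.

The second step is a convex program. The algorithm accesses the norm through one subgradient per example.

### 3.2 Main Result

The following lemma replaces the exact embedding of [19] by an approximate one. It is proved in Appendix A.

**Lemma 1.** *Let $0<\epsilon\le F$ and $\mathcal N\in\mathcal N_{k,L,\sigma}$. There are functions $f_t$, of norm at most $B=\epsilon(F/\epsilon)^{r/2}$ in the space of $K_t$, such that $|\mathcal N(x)-\mathbb E_tf_t(x)|\le\epsilon$ whenever $\|x\|\le1$.*

Standard generalization bounds then give the guarantee below; see Appendix B.

**Theorem 1.** *Let the norm be $r$-regular and let $0<\epsilon\le F$. With $n=O((3F/\epsilon)^r\log(2/\delta))$ examples, Algorithm 1 has accuracy $\epsilon$ with probability at least $1-\delta$. It uses $n$ subgradients and $\mathrm{poly}(n,d,k)$ further time. The class can also be learned by statistical queries at cost $\mathrm{poly}((4F/\epsilon)^r)$.*

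### 3.3 Examples

For $1<p<\infty$ and $p\ne2$, the $\ell_p$ and Schatten-$p$ norms are regular with $r=\max\{p,p'\}$. On the unit sphere of $\ell_p$, the feature $x_i(1+\mathrm it)$ is $\operatorname{sign}(x_i)|x_i|^{p/2}$, multiplied by a phase whose angle is proportional to $t\log|x_i|$. The group norm $\ell_p(\ell_q)$ is regular with $r=\max\{p,p',q,q'\}$. In all these cases the subgradients are explicit.

For a general infinite-dimensional space, let $p_X$ be the supremum of its Rademacher types and $q_X$ the infimum of its cotypes. Put $r(X)=\max\{p_X',q_X\}$. We use two facts about an unconditional norm on the finitely supported sequences [10, Sections 1.d and 1.f]. First, for every $r>r(X)$ it is equivalent to an $r$-regular norm. Second, $r(X)<\infty$ exactly when it is equivalent to a uniformly convex norm. Passing to an equivalent norm only multiplies $L$ by a constant, so Theorem 1 covers all these spaces.

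## 4 Hardness Result

In this section, $\ell(u,y)=\max(0,1-yu)$ is the hinge loss. The parameters $k\ge1$ and $L>0$ are arbitrary and fixed. The activation is any non-polynomial entire function, or the logistic sigmoid.

We need only networks with one neuron per layer. Let
$$\varphi(u)=a\,\sigma(L\sigma(\cdots\sigma(Lu)\cdots))$$
with $k$ activations, where $a\in(0,L]$ is small enough that $|\varphi|\le1$ on $[-1,1]$. This function is not a polynomial. For the sigmoid, it is bounded and nonconstant. In the entire case, it is nonconstant and takes some value infinitely often, by Picard's theorems. Hence $\varphi^{(s)}(0)\ne0$ for infinitely many $s$.

The next lemma adapts the statistical query dimension argument of Blum et al. [3]. Its proof is in Appendix C.

**Lemma 2.** *Let $s\ge1$ satisfy $\varphi^{(s)}(0)\ne0$, and let $\gamma>0$. There are $c_0,\kappa>0$, depending only on $(\varphi,s,\gamma)$, with the following property. Let $x$ be a random input, let $f_1,\dots,f_M\in[-1,1]$ be random variables on the same probability space, and let $\|w_i\|_*\le1$. Suppose that for some $0<c\le c_0$ and all $i\ne i'$,*
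$$|\mathbb E f_if_{i'}|\le1/M,\qquad|\langle w_i,x\rangle|\le c\ \text{ almost surely},\qquad\mathbb E[f_i\langle w_i,x\rangle^s]\ge\gamma c^s .$$
*Then on this input distribution, at accuracy $\epsilon=\kappa c^s$, both kinds of learners have cost at least $M/3-\epsilon^{-2}$.*

Applying the lemma to parities shows that the exponent in Theorem 1 cannot be lowered, even at the price of a polynomial in $d$. See Appendix D.

**Theorem 2.** *Suppose that $X$ contains the spaces $\ell_p^N$, $N\ge1$, with bounded distortion, and that $r=\max\{p,p'\}>2$. For every $C$ and every $r_0<r$, neither kind of learner can always have cost at most $Cd^C\epsilon^{-r_0}$. If $p\in\{1,\infty\}$, neither can always have cost at most $g(\epsilon)d^C$, for any function $g$.*

The Maurey–Pisier theorem [11] states that an infinite-dimensional space contains $\ell_{p_X}^N$ and $\ell_{q_X}^N$ almost isometrically for every $N$. Theorems 1 and 2 therefore give a dichotomy.

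**Corollary 1.** *Let $X$ be the finitely supported sequences with an unconditional norm. For either kind of learner, cost $\mathrm{poly}(d,1/\epsilon)$ is attainable if and only if the norm is equivalent to a uniformly convex one. Kernel methods attain cost $O(\epsilon^{-r})$ for every $r>r(X)$. If $r(X)>2$, no exponent below $r(X)$ is attainable.*

The same statement holds for a unitarily invariant matrix norm, with $X$ its space of diagonal matrices.

One might expect $r(X)$ to govern all norms. Consider the condition
$$\frac1{1+\eta}\le\frac{\|u+v\|^2+\|u-v\|^2}{2\|u\|^2+2\|v\|^2}\le1+\eta\qquad\text{for all }(u,v)\ne(0,0).\tag{3}$$
For small $\eta$ it forces $r(X)\le2+O(\eta)$, by the Maurey–Pisier theorem. By theorems of James and Enflo, it also gives an equivalent uniformly convex norm [13].

Condition (3) makes the statistical problem almost Euclidean. Splitting a sum repeatedly into halves gives $\mathbb E\|\sum_{i\le n}\pm x_i\|^2\le n(1+\eta)^{\lceil\log_2n\rceil}$ for inputs $x_i$ and random signs. By the contraction inequality [1], the networks have Rademacher complexity $O(n^{-1/2+\eta})$. Thus $O(\epsilon^{-2/(1-2\eta)})$ samples suffice in every dimension. Nevertheless, no polynomial bounds the cost.

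**Theorem 3.** *For every $\eta>0$ there is a separable Banach space $X$ that satisfies (3) and has the following property. For all $(k,L,\sigma)$ as above and every $C$, there are arbitrarily small $\epsilon$ and input distributions of dimension $d\le1/\epsilon$ on which every statistical query learner and every kernel method has cost greater than $\epsilon^{-C}$.*

The proof, given in Appendix E, starts from the matrix $\cos(\omega\langle w,x\rangle)$ on two exponentially large sets of points. Its $s$-th entrywise power correlates with the nearly orthogonal functions $\cos(s\omega\langle w,x\rangle)$. By Lemma 2, it suffices to realize the matrix as a pairing between $X$ and $X^*$, after scaling it down by a factor $\Gamma$ such that $\Gamma^s$ is much smaller than the number of these functions. We first decompose the matrix on each small set of columns. The decompositions of different sets disagree, but only by operators of norm at most $\Gamma$. A twisted sum glues them into one norm.

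## 5 Conclusion

The polynomial-time guarantee of [19] extends to the uniformly convex unconditional and unitarily invariant norms, given subgradients of a regular renorming, with an exponent that is optimal for kernels. Without such symmetry it can fail under an arbitrarily accurate parallelogram law. The lower bounds use no complexity assumption, but they cover statistical queries and kernels rather than all algorithms. The space in Theorem 3 comes from a probabilistic construction, and we do not know whether its norm can be made efficiently computable.

# Appendix

## A Proof of Lemma 1

Let $p=r'$, and consider nonzero vectors with $\|x\|\le1$ and $\|w\|_*\le1$. Define $\tilde\pi$ and $w(z)$ as in (1), using the dual norm. We first show that
$$\sum_i|w_i(z)x_i(z)|\le1\qquad\text{for }0\le\operatorname{Re}z\le1.\tag{4}$$

**The pairing along the path.** Unconditionality gives $\sum_i|x_ix_i^*|\le\|x\|=\sum_ix_ix_i^*$, so $\pi$ is a probability vector. For $\|v\|_*\le1$ and $h\ge0$, regularity gives
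$$\sum_i|x_i|\,(|x_i^*|^p+h|v_i|^p)^{1/p}\le(1+h)^{1/p}\|x\|,$$
with equality at $h=0$. Comparing right derivatives at zero shows that $x_i^*\ne0$ whenever $x_i\ne0$. It also gives the first of the inequalities
$$\sum_{i:x_i\ne0}|v_ix_i|^p\pi_i^{1-p}\le1,\qquad\sum_{i:w_i\ne0}|u_iw_i|^p\tilde\pi_i^{1-p}\le1.\tag{5}$$
The second holds for $\|u\|\le1$ by symmetry.

Let $\mu$ be a positive probability vector on $I=\{i:w_ix_i\ne0\}$, which we may assume is nonempty. We use Lozanovskii's factorization $\mu_i=u_iv_i$ with $\|u\|,\|v\|_*\le1$. To obtain it, maximize $\sum_I\mu_i\log u_i$ over the positive vectors on $I$ in the unit ball. The optimality condition says that $v=\mu/u$ has dual norm at most one.

Apply Jensen's inequality with weights $\mu$ to each sum in (5), and add the results:
$$\sum_{i\in I}\mu_i\log\big(|w_ix_i|^p(\pi_i\tilde\pi_i)^{1-p}\mu_i^{p-2}\big)\le0 .$$
After division by $2-p$, this reads $\sum_i\mu_i\log(b_i/\mu_i)\le0$, where $b_i=|w_i(0)x_i(0)|$. Taking $\mu$ proportional to $b$ gives $\sum_ib_i\le1$. This proves (4) for $\operatorname{Re}z=0$. The Cauchy–Schwarz inequality proves it for $\operatorname{Re}z=1$. Since the sum in (4) is a convex function of $\operatorname{Re}z$, the bound holds throughout the strip.

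For matrices, let $s$ and $\tilde s$ be the singular values of $x$ and $w$. The bilinear pairing $\langle w(z),x(z)\rangle$ equals $\sum_{i,j}\tilde s_i(z)s_j(z)O_{ij}O'_{ij}$ for two orthogonal matrices $O,O'$. The matrix $(|O_{ij}O'_{ij}|)$ is doubly substochastic, so it is entrywise dominated by an average of permutation matrices. Applying (4) to each permutation gives $|\langle w(z),x(z)\rangle|\le1$.

**The network along the path.** Write each first-layer input as $L\langle w,x\rangle$ with $\|w\|_*\le1$, and replace it by $L\langle w(z),x(z)\rangle$. The resulting output $\mathcal N_z(x)$ is entire in $z$, and $\mathcal N_\theta=\mathcal N$. By Cauchy–Schwarz, $L|\sigma(u)|\le H(\lambda)$ for complex $|u|\le\lambda$. Hence $|\mathcal N_z(x)|\le F$ on the strip.

On the line $z=1+\mathrm it$, the argument of [19, Lemma 1] applies over $\mathbb C$. Let $\psi(\xi)=(2^{-(j+1)/2}\xi^{\otimes j})_{j\ge0}$. If $\|v\|_2\le\lambda$, then
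$$\sigma(\langle v,\xi\rangle)=\big\langle(2^{(j+1)/2}\beta_jv^{\otimes j})_j,\ \psi(\xi)\big\rangle,$$
and the coefficient vector has norm at most $H(\lambda)/L$. By induction on the layers, $\mathcal N_{1+\mathrm it}(x)$ is a linear function of $\psi^{(k)}(x(1+\mathrm it))$ with coefficient norm at most $F$. The real and imaginary parts of this feature vector generate the kernel $K_t$.

Choose $\lambda\ge0$ with $e^{-\lambda\theta}=\epsilon/F$, and apply the Poisson formula for the strip [2] to $e^{\lambda(z-\theta)}\mathcal N_z(x)$ at the point $\theta$. The line $\operatorname{Re}z=0$ contributes at most $\epsilon$ in absolute value. The line $\operatorname{Re}z=1$ carries $\theta$ times the density (2). We may therefore take
$$f_t=\operatorname{Re}\big(\theta e^{\lambda(1-\theta+\mathrm it)}\mathcal N_{1+\mathrm it}\big),$$
whose norm is at most $Fe^{\lambda(1-\theta)}=\epsilon(F/\epsilon)^{r/2}$. ∎

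## B Proof of Theorem 1

Fix a network, and take $f_t$ and $B$ from Lemma 1. The average $\frac1n\sum_lf_{t_l}$ has norm at most $B$ in the space of $K$. Since $|f_t|\le B$, its expected $L_2$ distance from $\mathbb E_tf_t$ is at most $B/\sqrt n$. By the bounded differences inequality, that distance is $O(B\sqrt{\log(2/\delta)/n})$ with probability $1-\delta/2$.

The Rademacher bound for kernel balls [1] gives the same estimate for the excess risk of the empirical minimizer over its ball. Thus $n=O((B/\epsilon)^2\log(2/\delta))$ gives accuracy $3\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ proves the claim about Algorithm 1.

For statistical queries, let $G$ be a centered Gaussian process with covariance $\mathbb E_tK_t$. Then $\mathbb E_tf_t(x)=\mathbb E[\xi G(x)]$ for a centered, jointly Gaussian $\xi$ of variance at most $B^2$. Clipping $G$ at $\pm B/\epsilon$ changes this expectation by at most $\epsilon$.

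Take $m=\lceil27B^2/\epsilon^2\rceil$ independent clipped copies of $G$, divided by $\sqrt m$, as features. Since $\mathbb E[\xi^2G(x)^2]\le3B^2$, Markov's inequality shows that, with probability at least $7/9$, the network is within $3\epsilon$ in $L_2$ of a linear function of these features with coefficient norm at most $3B$. Projected subgradient descent, with one query per gradient coordinate, minimizes the risk over that ball to within $\epsilon$ at cost $\mathrm{poly}(B/\epsilon)$ [5]. Replacing $\epsilon$ by $\epsilon/4$ completes the proof. ∎

## C Proof of Lemma 2

For $|t|\le1$, the function $t\mapsto\mathbb E[f_i\varphi(t\langle w_i,x\rangle)]$ is within $O(c^{s+1})$ of a polynomial of degree $s$. The leading coefficient of this polynomial has absolute value at least $\gamma c^s|\varphi^{(s)}(0)|/s!$. A monic polynomial of degree $s$ reaches absolute value $2^{1-s}$ on $[-1,1]$. Hence, for suitable $c_0$ and $\kappa$, some network $\mathcal N_i=\pm\varphi(t\langle w_i,\cdot\rangle)$ satisfies $\mathbb E[f_i\mathcal N_i(x)]\ge2\epsilon$.

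The Gram matrix of the $f_i$ has norm at most 2. Therefore
$$\sum_i(\mathbb E f_ig)^2\le2\,\mathbb Eg^2\qquad\text{for every }g.\tag{6}$$

**Kernel methods.** Let $\Phi$ be the feature map. Approximating $\mathcal N_i$ requires $B\|\mathbb E f_i\Phi(x)\|\ge\epsilon$. Applying (6) to each coordinate of $\Phi$ gives $M\epsilon^2\le2B^2$.

**Statistical queries.** In problem $i$, let $y\in\{-1,1\}$ have conditional mean $f_i$. Then $\mathcal N_i$ has risk at most $1-2\epsilon$. Write a query as $q_0(x)+yq_1(x)$, and answer $\mathbb Eq_0$ whenever this is allowed.

Fix the learner's random choices, and consider the run in which every answer is $\mathbb Eq_0$. By (6), this run is valid for all but $2Q/\tau^2$ problems. Let $h$ be its output clipped to $[-1,1]$. Clipping does not increase the hinge loss, so success on problem $i$ requires $\mathbb E[f_ih(x)]\ge\epsilon$. By (6), this holds for at most $2/\epsilon^2$ problems. Averaging over the random choices gives $2M/3\le2Q/\tau^2+2/\epsilon^2$. ∎

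## D Proof of Theorem 2

Let $N$ be a power of two, and let $(h_{ij})$ be the $N\times N$ Walsh–Hadamard matrix. There are unit vectors $x_j\in\ell_p^N$ and $w_i\in\ell_{p'}^N$ with $\langle w_i,x_j\rangle=N^{-1/r}h_{ij}$. If $p>2$, take the normalized columns as the $x_j$ and the coordinate vectors as the $w_i$. If $p<2$, exchange these roles.

Fix $s\ge1$ with $\varphi^{(s)}(0)\ne0$. In $\ell_p^{sN}$, let $x=(x_{j_1},\dots,x_{j_s})/s$ with independent uniform indices. For each tuple of nonconstant rows $(i_1,\dots,i_s)$, put
$$w=(w_{i_1},\dots,w_{i_s})/s,\qquad f=\prod_lh_{i_lj_l}.$$
These $M=(N-1)^s$ variables $f$ are orthonormal. Transfer the vectors to $X$, extend the functionals by the Hahn–Banach theorem, and scale both down by a constant. We obtain
$$\langle w,x\rangle=\frac cs\sum_lh_{i_lj_l},\qquad c=c_1N^{-1/r},$$
where $c_1>0$ is independent of $N$ and may be taken as small as we wish.

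The terms of this sum are independent uniform signs, so Lemma 2 applies with $\gamma=s!/s^s$. Since $r>2$, the cost is $\Omega(N^s)$ at accuracy $\epsilon=\Theta(N^{-s/r})$ and dimension $d=sN$. Choose $s$ with $s(1-r_0/r)>C$ and let $N\to\infty$. When $r=\infty$, the accuracy does not depend on $N$, which gives the second claim. ∎

## E Proof of Theorem 3

**Parameters.** Fix $\theta,\zeta\in(0,1)$ with
$$(1+\zeta)^2(2^{1-\theta/2}+2\zeta)^2\le2(1+\eta),\tag{7}$$
and put $\alpha=(1-\theta)/2$ and $A=24/(1-\theta)$. We choose the remaining parameters in this order:

- $\rho>0$ is small in terms of $\theta$, and $\nu=\frac14(e^{-A}\rho^{20})^{\rho^{-1-\alpha}}$;
- $s$ is any integer that is large in terms of $\theta$ and $\rho$;
- $N$ is any integer that is large in terms of all the above.

Asymptotic notation refers to $N\to\infty$. Set
$$\omega=\rho N/s,\quad T=\lceil9\omega\rceil,\quad j=\lceil\rho^{1+\alpha}\omega\rceil,\quad m=e^{A\omega},\quad\Gamma=\exp(\rho^{1+\alpha/2}\omega).$$
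The choice of $\nu$ ensures that
$$m(4\nu)^j\le\rho^{2T}.\tag{8}$$
Let $P(u)$ be the Taylor polynomial of $\cos(\omega u)$ of degree at most $T$. Since $\sum_{l>T}(3\omega)^l/l!\le(3e\omega/T)^T=o(1)$, we have $P(u)=\cos(\omega u)+o(1)$ uniformly for $|u|\le3$.

**Two sets of points.** Let $W\subset\mathbb R^N$ consist of $M=\lfloor e^{\rho^2N/32}\rfloor$ unit vectors whose pairwise inner products are at most $\rho$ in absolute value. Random unit vectors have this property with high probability.

Let $V$ consist of $\lfloor e^{\rho^2N/8}\rfloor$ independent centered Gaussian vectors with covariance $I/N$. Put $f_w(x)=\cos(s\omega\langle w,x\rangle)$. We claim that with high probability:

1. Every $x\in V$ has $\|x\|_2\le2$.
2. For $x$ uniform on $V$ and distinct $w,w'\in W$, we have $|\mathbb Ef_wf_{w'}|\le1/M$ and $\mathbb E[f_wP(\langle w,x\rangle)^s]\ge2^{-s-1}$.
3. For every $S\subseteq V$ with $|S|\le m$, its points can be written as $x=g_x+y_x$ with $\|g_x\|_2\le2$ and $\|y_x\|_2\le\rho$. Moreover, $S$ splits into at most $1+\log_2m$ groups, within each of which distinct points satisfy $|\langle g_x,g_{x'}\rangle|\le\nu^2$.

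The first property follows from a union bound. For the second, the Gaussian expectation of $f_wf_{w'}$ lies in $[0,e^{-\rho^2N(1-\rho)}]$. That of $f_w\cos^s(\omega\langle w,x\rangle)$ tends to $2^{-s}$, because the phase has variance $\omega^2/N\to\infty$. Hoeffding's inequality transfers all these expectations to $V$ with error $1/(2M)$.

For the third property, call an $n$-tuple *good* if its vectors have norms at most 2 and pairwise inner products at most $\nu^2$ in absolute value. For $n\le m$, a Gaussian tuple fails to be good with probability at most $me^{-N/2}+m^2e^{-\nu^4N/8}$. This is below $1/2$, since $s$ and $N$ are large.

By Gaussian concentration, a Gaussian tuple lies at Euclidean distance more than $\rho\sqrt{n/2}$ from the good tuples with probability at most $e^{-n\rho^2N/4}$. Since $\sum_{n\ge1}|V|^ne^{-n\rho^2N/4}=o(1)$, with high probability this happens for no subset of $V$ of size at most $m$. In every such subset, at least half the points are then within $\rho$ of their counterparts in a good tuple. Make these points a group, and repeat on the remainder.

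Fix such a $V$, and fix a decomposition for each $S$. For singletons, take $g_x=x$.

**Few points correlate with any direction.** Suppose that some vectors have norms at most 2 and pairwise inner products at most $t^2$ in absolute value. If $n$ of them have inner product greater than $2t$ in absolute value with one unit vector, their Gram matrix gives $4t^2n\le4+nt^2$. Thus $n\le2/t^2$. We use this in two ways.

Given $S$ and a subspace $U$ of dimension at most three, with orthogonal projection $\Pi_U$, call $x\in S$ *visible from $U$* if $\|\Pi_Ug_x\|_2>4\nu$. At most $D/2$ points are visible, where
$$D=12\nu^{-2}(1+\log_2m)=O(N).$$
Given $S$ and $x\in S$, call $w\in W$ *exceptional for $x$* if $|\langle w,y_x\rangle|>2\rho^{3/2}$. At most $2/\rho\le D/2$ points are exceptional.

**An auxiliary norm.** For a homogeneous polynomial $h$ on $\mathbb R^N$, let $\|h\|_F$ be the Frobenius norm of its symmetric coefficient tensor. It bounds $|h|$ on the unit ball. For a product of linear forms, it is at most the product of their norms. If $h'$ depends only on $\Pi_Uw$, then $\langle h,h'\rangle_F=\langle h\circ\Pi_U,h'\rangle_F$.

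Let $\mathcal H$ be $\mathbb R^W$ with the reproducing kernel
$$\frac12\Big(\frac1{2-\langle w,w'\rangle}+\mathbf 1_{w=w'}\Big).$$
Then $\|f\|_\infty\le\|f\|_{\mathcal H}\le\sqrt2\|f\|_2$ for all $f$. A homogeneous polynomial of degree $l$ satisfies $\|h\|_{\mathcal H}\le2^{1+l/2}\|h\|_F$.

Let $Y$ be the real functions in the complex interpolation space $[\ell_\infty(W),\mathcal H]_\theta$. By the basic properties of interpolation [2],
$$\|f\|_\infty\le\|f\|_Y\le\|f\|_\infty^{1-\theta}\|f\|_{\mathcal H}^\theta\le\|f\|_{\mathcal H}.\tag{9}$$
The map $(u,v)\mapsto(u+v,u-v)$ has norm at most 2 on the $\ell_2$-sum of two copies of any space, and norm $\sqrt2$ for a Hilbert space. Interpolating, we get
$$\|u+v\|^2+\|u-v\|^2\le2^{2-\theta}(\|u\|^2+\|v\|^2)\tag{10}$$
in $Y$. The same holds in $\ell_p(V)=[\ell_1,\ell_2]_\theta$, where $p=2/(2-\theta)$. Hence it holds in $Y\oplus_2\ell_p(V)$.

**Splitting the columns.** Write $P_x(w)=P(\langle w,x\rangle)$. For $x\in S$, expand $P_x$ in powers of $\langle w,y_x\rangle$ and $\langle w,g_x\rangle$. Let $\Omega_x$ collect the terms of degree less than $j$ in $\langle w,g_x\rangle$, and let $R_x=P_x-\Omega_x$. Denote their homogeneous parts of degree $l\le T$ by $\Omega_x^l$ and $R_x^l$.

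The coefficient of $\langle w,y_x\rangle^{l-b}\langle w,g_x\rangle^b$ is at most $\omega^l/((l-b)!\,b!)$ in absolute value. Put $\mu_l=\rho^{-2j}(4\rho\omega)^l/l!$. Using $\mathbf 1_{b<j}\le\rho^{2(b-j)}$ and the binomial theorem, we obtain
$$\|\Omega_x^l\|_F\le\mu_l,\qquad|\Omega_x^l(w)|\le\rho^{l/2}\mu_l\quad\text{if }w\in W\text{ is not exceptional for }x.\tag{11}$$
We also have $\|R_x^l\|_F\le(3\omega)^l/l!$. If $x$ is not visible from $U$, then (8) gives the much stronger bound
$$m\|R_x^l\circ\Pi_U\|_F\le m(4\nu)^j\frac{(2\omega)^l}{l!}\le\rho^{2T}\frac{(2\omega)^l}{l!}\le\rho^{l/2}\mu_l .\tag{12}$$
Finally, for a unit vector $w$, the value $\Omega_x(w)$ is within $o(1)$ of
$$\sum_{b<j}\cos^{(b)}(\omega\langle w,y_x\rangle)\frac{(\omega\langle w,g_x\rangle)^b}{b!},$$
where $\cos^{(b)}$ denotes the $b$-th derivative. It follows that
$$|R_x(w)|\le G:=2+\rho^{-2j}e^{2\rho^2\omega}.\tag{13}$$

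Define the linear map $R_S:\mathbb R^V\to\mathbb R^W$ by $R_Sa=\sum_{x\in S}a_xR_x$. We claim that, for sets of size at most $m$:

- **(a)** $\|P_x-R_{\{x\}}e_x\|_Y\le\Gamma$;
- **(b)** $\|R_Sa\|_\infty\le\Gamma\|a\|_\infty$;
- **(c)** $\|R_Sa\|_Y\le e^{5\omega}\|a\|_2$;
- **(d)** $\|(R_S-R_{S'})a\|_Y\le\Gamma\|a\|_2$, if $S\subseteq S'$ and $a$ is supported on $S$.

For (a), (b) and (d), it suffices to prove bounds of the form $O(N)\rho^{-2j}\exp(6\rho^{1+\alpha}\omega)$. These are below $\Gamma$ when $\rho$ is small and $N$ is large.

For (a), we have $y_x=0$. Thus $\|\Omega_x\|_{\mathcal H}\le2\sum_{b<j}(3\omega)^b/b!\le2\rho^{-2j}e^{3\rho^2\omega}$.

For (b), fix $w\in W$ and let $U$ be its span. Bound the visible points by (13) and the others by (12). This gives $\sum_{x\in S}|R_x(w)|\le DG+1$.

For (c), note that $R_x^l$ depends only on the projection onto the span of $x$ and $g_x$. Apply (12) to this subspace. The Frobenius Gram matrix of $(R_x^l)_{x\in S}$ then has absolute row sums at most $(D+1)((3\omega)^l/l!)^2$. Summing over degrees gives
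$$\|R_Sa\|_{\mathcal H}\le2\sqrt{D+1}\,e^{3\sqrt2\,\omega}\|a\|_2\le e^{5\omega}\|a\|_2 .$$

For (d), let $\Delta$ be the $W\times S$ matrix of $R_S-R_{S'}$, and let $\Delta^l$ be its part of degree $l$. The column $\Delta_x^l$ is a difference of two polynomials $R_x^l$, and it is also a difference of two polynomials $\Omega_x^l$. Both (11) and (12) therefore apply to it with an extra factor 2, once we call a point visible or exceptional when it is so for either decomposition. There are at most $D$ points of each kind.

Each column depends only on the projection onto the span of $x$ and the two choices of $g_x$. As in (c), the Gram matrix of the columns has absolute row sums at most $(D+1)(2\mu_l)^2$. Hence
$$\|\Delta^l\|_{\ell_2\to\mathcal H}\le4\sqrt{D+1}\;2^{l/2}\mu_l .$$

Write $\Delta^l=E^l+Z^l$, where $E^l$ keeps the entries $(w,x)$ with $w$ exceptional for $x$. The absolute row and column sums of $E^l$ are at most $2(D+1)\mu_l$. By the Schur test, so is its operator norm on $\ell_2$. This gives the first of the bounds
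$$\|Z^l\|_{\ell_2\to\mathcal H}\le8(D+1)2^{l/2}\mu_l,\qquad\|Z^l\|_{\ell_2\to\ell_\infty}\le2(D+1)\rho^{l/2}\mu_l .$$
The second follows by summing each row, using (11) for the visible points and (12) for the others. By (9),
$$\sum_l\|Z^l\|_{\ell_2\to Y}\le8(D+1)\sum_l(\sqrt2\rho^\alpha)^l\mu_l\le8(D+1)\rho^{-2j}\exp(6\rho^{1+\alpha}\omega).$$
It remains to bound $\sum_lE^l$, which is the exceptional part of $\Delta$ itself. By (13) and the proof of (b), its absolute row and column sums are at most $2(DG+1)$. Its norm from $\ell_2$ to $Y$ is thus at most $3(DG+1)$. This proves (d).

**Gluing the splittings.** Put $\Lambda=\lceil e^{5\omega}\rceil$. For $a\in\mathbb R^V$, let
$$S(a)=\{x:|a_x|>\Lambda^{-2/(2-p)}\|a\|_p\},\qquad R(a)=R_{S(a)}a .$$
The map $R$ is homogeneous, but in general not linear. The part of $a$ outside $S(a)$ has $\ell_2$-norm at most $\|a\|_p/\Lambda$. Also $|S(a)|\le\Lambda^{2p/(2-p)}$, so a union of $\Lambda^2$ such sets has size at most $\Lambda^{4/(2-p)}\le m$. By (c) and (d),
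$$\|R(a)-R_Sa\|_Y\le2\Gamma\|a\|_p\qquad\text{if }S\supseteq S(a)\text{ and }|S|\le m.\tag{14}$$

Suppose that $\sum_ia_i=0$ and $\sum_i\|a_i\|_p=1$. Draw $\Lambda^2$ independent vectors $b_l$, each equal to $a_i/\|a_i\|_p$ with probability $\|a_i\|_p$. Their average $\bar b$ satisfies $\mathbb E\|\bar b\|_2\le1/\Lambda$. Using (14) with $S=\bigcup_lS(b_l)$, and then (c), we find
$$\Big\|\sum_iR(a_i)\Big\|_Y\le\mathbb E\Big\|\Lambda^{-2}\sum_lR(b_l)\Big\|_Y\le2\Gamma+\Lambda\,\mathbb E\|\bar b\|_2\le3\Gamma .$$
Appending $-\sum_ia_i$ to an arbitrary finite family now gives
$$\Big\|R\Big(\sum_ia_i\Big)-\sum_iR(a_i)\Big\|_Y\le6\Gamma\sum_i\|a_i\|_p.\tag{15}$$

Put $\lambda=\zeta/(6\Gamma)$, and define on $\mathbb R^W$
$$q(f)=\inf_a\big(\|f-\lambda R(a)\|_Y^2+\|a\|_p^2\big)^{1/2},\qquad\|f\|=\inf\Big\{\sum_iq(f_i):\sum_if_i=f\Big\}.$$
By (9) and (b), we have $\|f\|_\infty\le2q(f)$. Hence $\|\cdot\|$ is a norm, and $\|f\|_\infty\le2\|f\|$.

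By (15), the map $(f,a)\mapsto(f-\lambda R(a),a)\in Y\oplus_2\ell_p$ preserves finite sums up to an error of $\zeta\sum_i\|a_i\|_p$. Together with the triangle inequality, this gives $\|f\|\le q(f)\le(1+\zeta)\|f\|$. Together with (10), it gives
$$\big(q(f+f')^2+q(f-f')^2\big)^{1/2}\le(2^{1-\theta/2}+2\zeta)\big(q(f)^2+q(f')^2\big)^{1/2}.$$
By (7), the norm satisfies the upper bound in (3). The lower bound follows by applying the upper bound to $u+v$ and $u-v$. Call this normed space $X_{\rho,s,N}$.

**The hard distribution.** Taking $a=e_x$ in the definition of $q$ and using (a), we get $\|\lambda P_x\|\le2$. Thus $\tilde x=\lambda P_x/2$ lies in the unit ball. The functional $\tilde w:f\mapsto f(w)/2$ lies in the dual unit ball, and
$$\langle\tilde w,\tilde x\rangle=\tfrac\lambda4P(\langle w,x\rangle).$$
Draw $x$ uniformly from $V$, and use $\tilde x$ as the input. Suppose that $\varphi^{(s)}(0)\ne0$. By properties 1 and 2, Lemma 2 applies for large $N$, with $c=\lambda/2$ and $\gamma=2^{-2s-1}$. The resulting accuracy satisfies
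$$1/\epsilon=\Theta(\Gamma^s)=\Theta\big(\exp(\rho^{2+\alpha/2}N)\big).$$
The inputs are restrictions to $W$ of polynomials of degree at most $T$. Since $s$ is large, their span has dimension $d\le\binom{N+T}{T}\le e^{\rho^3N}\le1/\epsilon$. The cost is at least $M/3-\epsilon^{-2}$, where
$$M=\lfloor e^{\rho^2N/32}\rfloor\ge(1/\epsilon)^{\rho^{-\alpha/2}/33}.$$

Finally, let $X$ be the $\ell_2$-sum of the spaces $X_{\rho,s,N}$ over all admissible triples with $\rho$ rational. It satisfies (3), and it does not depend on $(k,L,\sigma)$. Given these parameters and $C$, choose $\rho$ with $\rho^{-\alpha/2}/33>\max\{C,2\}$. Then choose an admissible $s$ with $\varphi^{(s)}(0)\ne0$, and let $N\to\infty$. The accuracy $\epsilon$ tends to zero, and the cost eventually exceeds $\epsilon^{-C}$. ∎
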